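# Step-size thresholds for the hybrid steepest-descent method with random over-relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang and He proved strong convergence of an explicit algorithm for strongly monotone variational inequalities over the common fixed points of finitely many nonexpansive mappings on a Hilbert space. Their step sizes satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$, and their relaxation parameters vary freely in a compact subinterval of $(0,1)$. We let these parameters be independent random variables $\beta$, possibly larger than $1$, with $\mathbb E\,\beta(1-\beta)\ge c>0$. Convergence in mean square always holds. For nonincreasing step sizes, almost sure convergence holds for all such parameters and all problems governed by a gradient if and only if $\sup_n\sum_{k=n}^{n^2}\lambda_k<\infty$. Thus steps of order $1/(n\log n)$ suffice, while steps of order $1/n$ can produce almost surely unbounded iterates. Over the same class of problems and step sizes, this condition also characterizes square summability of the residuals in the deterministic algorithm. If the laws of the parameters do not depend on $n$, the criterion for almost sure convergence becomes $\sup_n n\lambda_n<\infty$. Without the gradient assumption, and with varying laws, no admissible step-size sequence guarantees almost sure convergence. These counterexamples use two linear isometries of an infinite-dimensional space.

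**Key–Words:** Variational inequalities, Hybrid steepest-descent method, Halpern iteration, Super relaxations, Almost sure convergence

## 1 Introduction

Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a real Hilbert space $H$ with $C=\bigcap_i Fix(T_i)\neq\emptyset$. Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, let $g:H\to H$ be $L$-Lipschitzian, and let $\mu,\gamma>0$ satisfy $\sigma:=\mu\eta-\gamma L>0$. Then $G=\mu F-\gamma g$ is $\sigma$-strongly monotone, and exactly one $x^*\in C$ satisfies
$$\langle Gx^*,x-x^*\rangle\ge0,\qquad x\in C.\tag{1}$$
We call (1) a *potential problem* if $G=\nabla f$ for some $f:H\to\mathbb R$. In that case $x^*$ minimizes $f$ over $C$.

Building on the algorithms of Yamada [1], Tian [2] and Zhou and Wang [3], Yang and He [4] studied the scheme
$$x_{n+1}=\lambda_n\gamma g(x_n)+(I-\lambda_n\mu F)T_{n,N}\cdots T_{n,1}x_n,\qquad T_{n,i}=(1-\beta_{n,i})I+\beta_{n,i}T_i.\tag{2}$$
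The choice $g=0$, $\mu=1$, $Fx=x-u$ gives Halpern's iteration [5] with anchor $u$, and the corresponding problem is potential.

**Theorem 1** ([4, Theorem 13]) *Let $\mu<2\eta/\kappa^2$ and $\gamma L<\mu(\eta-\mu\kappa^2/2)$. Suppose that $(\lambda_n)\subset(0,1)$ and*

(i) $\lambda_n\to0$,

(ii) $\sum_n\lambda_n=\infty$,

(iii) *all $\beta_{n,i}$ lie in one compact subinterval of $(0,1)$.*

*Then the sequence (2) converges strongly to $x^*$.*

The main point of [4] is that the condition $\beta_{n+1,i}-\beta_{n,i}\to0$ of [3] is not needed. In particular, the parameters may be drawn at random. The decrease used in the proof is proportional to $\beta_{n,i}(1-\beta_{n,i})$, which suggests that (iii) need only hold on average:

(iii′) *the $\beta_{n,i}$ are independent square-integrable real random variables, and $\mathbb E\,\beta_{n,i}(1-\beta_{n,i})\ge c$ for some $c>0$.*

Such parameters may exceed $1$. Combettes and Madariaga [6] introduced them, in another normalization, under the name *super relaxations*, and proved almost sure weak convergence for a broad class of methods without an anchor. Madariaga [7] obtained almost sure strong convergence for a stochastic Haugazeau method.

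Stochastic Halpern iterations are studied in [8–11]. There the noise is made to decay through summability assumptions, growing batches or vanishing gradient steps. For additive noise, [10] also separates estimates in expectation from almost sure convergence. Under (iii′), the noise in (2) is controlled by the residual
$$\rho(x)=\max_i\|x-T_ix\|,$$
so its decay has to be proved rather than assumed.

We first adapt Theorem 1 to obtain mean-square convergence under (iii′). Our main results concern sample paths. For step sizes satisfying (i) and (ii), the following conditions are necessary and sufficient for almost sure convergence throughout the indicated class.

| Problems | Parameters satisfying (iii′) | Step sizes | Exact condition |
|---|---|---|---|
| potential | all | nonincreasing | $\sup_n\sum_{k=n}^{n^2}\lambda_k<\infty$ |
| potential | laws independent of $n$ | nonincreasing | $\sup_n n\lambda_n<\infty$ |
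| all | all | arbitrary | no sequence works |

The condition in the first row is also equivalent to $\sum\rho(x_n)^2<\infty$ for all potential problems under the deterministic assumption (iii).

In the counterexamples for the first and third rows, the parameters exceed $1$ by an arbitrarily small amount, with arbitrarily small probability, and only at a set of times of density zero. The iterates are nevertheless almost surely unbounded. This cannot happen when $\lambda_n\equiv0$, since $\|x_n-x^*\|^2$ is then a supermartingale.

Section 2 contains the basic estimates. Section 3 proves mean-square convergence and the first criterion. Section 4 treats the other two rows and strict pseudo-contractions.

## 2 Preliminaries

From now on $x_0$ is deterministic, $(\lambda_n)\subset(0,1)$ is deterministic and satisfies (i) and (ii), and (iii′) holds. Condition (iii) is a special case of (iii′). We use the following notation.

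- $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$ for a random vector $\xi$.
- $\mathbb E_n$ is conditional expectation given the $\beta_{k,i}$ with $k<n$.
- $W_n=T_{n,N}\cdots T_{n,1}$, $\ Q_n=I-W_n$, and $c_0=c/(16N^2)$.
- $K$ is a constant that does not depend on the running indices and may change from line to line.

**Lemma 2** (see [12]) *If $w_k\rightharpoonup w$ and $\rho(w_k)\to0$, then $w\in C$. Moreover, for $x,y\in H$ and $t\in\mathbb R$,*
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{3}$$

For fixed $n$ and $x\in H$, put $y_0=x$, $y_i=T_{n,i}y_{i-1}$ and $a_i(x)=(I-T_i)y_{i-1}$. Write $a(x)=(a_1(x),\dots,a_N(x))$, a random vector in $H^N$.

**Lemma 3** *For all $x,z\in H$,*
$$\|W_nx-W_nz\|_2^2+c\|a(x)-a(z)\|_2^2\le\|x-z\|^2,\tag{4}$$
$$\|Q_nx\|_2\le N\rho(x),\qquad \frac{\rho(x)}{2N}\le\|a(x)\|_2\le2N^2\rho(x).\tag{5}$$

**Proof:** Let $\beta=\beta_{n,i}$. From $(\mathbb E\beta)^2\le\mathbb E\beta^2\le\mathbb E\beta$ we get $0\le\mathbb E\beta^2\le\mathbb E\beta\le1$.

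Let $(y,y')$ be square integrable and independent of $\beta$, and put $v=(I-T_i)y-(I-T_i)y'$. Nonexpansiveness gives $2\langle v,y-y'\rangle\ge\|v\|^2$. Hence
$$\|T_{n,i}y-T_{n,i}y'\|_2^2\le\|y-y'\|_2^2-c\|v\|_2^2.$$
Summation over $i$ proves (4).

Taking $y=y_{i-1}$ and $y'=x$ gives $\|y_i-x\|_2\le\|y_{i-1}-x\|_2+\rho(x)$, so $\|y_i-x\|_2\le i\rho(x)$. Since $I-T_i$ is $2$-Lipschitzian,
$$\|a_i(x)\|_2\le(2i-1)\rho(x),\qquad \|x-T_ix\|\le\|a_i(x)\|_2+2\sum_{j<i}\|a_j(x)\|_2.$$
This proves (5). □

Write (2) as $x_{n+1}=\Phi_nx_n$. The random mapping $\Phi_n$ is independent of $x_n$. Estimates for $\|\Phi_nx-z\|_2^2$ therefore give estimates for $\mathbb E_n\|x_{n+1}-z\|^2$ on substituting $x=x_n$.

**Lemma 4** *For all large $n$, uniformly for $x\in H$ and for $z$ in a given bounded set,*
$$\|\Phi_nx-z\|_2^2\le\|W_nx-z\|_2^2-2\lambda_n\langle Gx,x-z\rangle+2c_0\rho(x)^2+K\lambda_n^2(1+\|x-z\|^2),\tag{6}$$
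$$\|\Phi_nx-z\|_2^2\le\|x-z\|^2-2\lambda_n\langle Gx,x-z\rangle-2c_0\rho(x)^2+K(\lambda_n^2+\rho(z))(1+\|x-z\|^2).\tag{7}$$

**Proof:** We have $\Phi_nx=W_nx-\lambda_nv$ with $\|v-Gx\|\le\mu\kappa\|Q_nx\|$. Put $s=1+\|x-z\|+\rho(x)$. By (5), $\|v\|_2\le Ks$. The quantity
$$\langle v,W_nx-z\rangle-\langle Gx,x-z\rangle=\langle v-Gx,x-z\rangle-\langle v,Q_nx\rangle$$
has expected absolute value at most $K\rho(x)s$. Expanding the square thus gives the first two terms on the right of (6), with an error at most $K\lambda_n\rho(x)s+K\lambda_n^2s^2$. Young's inequality and (i) give (6).

By (4), (5) and the triangle inequality for square-integrable vectors in $H^{N+1}$,
$$\big(\|W_nx-z\|_2^2+c\|a(x)\|_2^2\big)^{1/2}\le\|x-z\|+K\rho(z).$$
Since $c\|a(x)\|_2^2\ge4c_0\rho(x)^2$, (7) follows from (6). □

The next lemma lets us compare the iterates with a reference point that changes from one time window to the next.

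**Lemma 5** *Suppose that $\mathbb E\|x_n-x^*\|^2\to0$. Let $I_j=[n_j,n_{j+1})$ be consecutive intervals of integers on which $\sigma\lambda_n\le1$ and $\sum_{n\in I_j}\lambda_n\ge3/\sigma$. Let $z_j\in H$ and $b_j\ge0$ satisfy $\sum_j(\|z_{j+1}-z_j\|^2+b_j)<\infty$. Assume that there are nonnegative adapted random variables $V_n^j$ and $\xi_n$ with*
$$\|x_n-z_j\|^2\le V_n^j\le3\|x_n-z_j\|^2+b_j\qquad(n_j\le n\le n_{j+1}),$$
$$\mathbb E_nV_{n+1}^j\le(1-\sigma\lambda_n)V_n^j-c_0\rho(x_n)^2+\xi_n\quad(n\in I_j),\qquad\sum_{n\in I_j}\mathbb E\xi_n\le b_j.\tag{8}$$
*Then $\sum_n\mathbb E\rho(x_n)^2<\infty$ and $x_n\to x^*$ almost surely.*

**Proof:** Put $E_j=\mathbb EV_{n_j}^j$. By (8), $\mathbb E\|x_{n_{j+1}}-z_j\|^2\le e^{-3}E_j+b_j$. Therefore
$$E_{j+1}\le6e^{-3}E_j+6b_j+6\|z_{j+1}-z_j\|^2+b_{j+1}.$$
As $6e^{-3}<1$, we get $\sum E_j<\infty$. Summing (8) gives $c_0\sum_{n\in I_j}\mathbb E\rho(x_n)^2\le E_j+b_j$, which proves the first assertion.

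Stopping at the first $n$ with $V_n^j>\varepsilon$ gives
$$\mathbb P\Big(\max_{n\in I_j}\|x_n-z_j\|^2>\varepsilon\Big)\le\frac{E_j+b_j}{\varepsilon}.$$
By the Borel–Cantelli lemma, these maxima tend to zero almost surely. Finally, $E_j\to0$ and mean-square convergence imply $z_j\to x^*$. □

## 3 Iterative Algorithms

We begin with the part of Theorem 1 that survives without further conditions.

**Theorem 6** *Under* (i), (ii) *and* (iii′), $\mathbb E\|x_n-x^*\|^2\to0$.

**Proof:** For each $\varepsilon>0$ there is $K_\varepsilon$ such that
$$-\langle Gx^*,x-x^*\rangle\le\tfrac\sigma2\|x-x^*\|^2+\varepsilon+K_\varepsilon\rho(x)^2,\qquad x\in H.$$
Otherwise, choose $w_k$ violating this with $K_\varepsilon=k$. Then $(w_k)$ is bounded and $\rho(w_k)\to0$. A weak cluster point $w$ lies in $C$ and satisfies $\langle Gx^*,w-x^*\rangle\le-\varepsilon$, contrary to (1).

Strong monotonicity now gives
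$$2\langle Gx,x-x^*\rangle\ge\sigma\|x-x^*\|^2-2\varepsilon-2K_\varepsilon\rho(x)^2.$$
All iterates are square integrable, by (4) and induction. By (7) with $z=x^*$, for all large $n$,
$$\mathbb E\|x_{n+1}-x^*\|^2\le(1-\sigma\lambda_n/2)\,\mathbb E\|x_n-x^*\|^2+3\varepsilon\lambda_n.$$
By (ii), the upper limit of $\mathbb E\|x_n-x^*\|^2$ is at most $6\varepsilon/\sigma$. □

For almost sure convergence we introduce the condition
$$\sup_{n\ge1}\ \sum_{k=n}^{n^2}\lambda_k<\infty.\tag{9}$$
It holds for $\lambda_n\sim1/(n\log n)$. It fails for $\lambda_n\sim n^{-s}$ with $0<s\le1$, and for $\lambda_n\sim1/(n\log^sn)$ with $s<1$.

**Theorem 7** *Let (1) be a potential problem, and let $(\lambda_n)$ be nonincreasing and satisfy (9). Then $\sum_n\mathbb E\rho(x_n)^2<\infty$ and $x_n\to x^*$ almost surely.*

**Proof:** The function $f$ is $\sigma$-strongly convex, so
$$2\langle Gx,x-z\rangle\ge2f(x)-2f(z)+\sigma\|x-z\|^2.\tag{10}$$
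For $t\ge1$ define
$$v(t)=\inf_{x\in H}\{f(x)+t\rho(x)^2\}.$$
This function is nondecreasing, and $-\infty<\inf f\le v(t)\le f(x^*)$. Choose $z(t)$ attaining the infimum to within $1/t$. These points form a bounded set, and $\rho(z(t))\le Kt^{-1/2}$.

Let $t\le t'$, let $w$ be the midpoint of $z(t)$ and $z(t')$, and put $h=\|z(t)-z(t')\|/2$. By (3),
$$\|T_iw-w\|^2=\tfrac12\|T_iw-z(t)\|^2+\tfrac12\|T_iw-z(t')\|^2-h^2\le(h+Kt^{-1/2})^2-h^2.$$
Hence $\rho(w)^2\le Kt^{-1/2}$. Strong convexity gives $f(w)\le v(t')+1/t-\sigma h^2/2$. Using $w$ in the definition of $v(t^{1/4})$, we obtain
$$\|z(t)-z(t')\|^2\le K\big(v(t')-v(t^{1/4})+t^{-1/4}\big).\tag{11}$$

Condition (9) bounds the sums of $\lambda_k$ over $\lceil\sqrt n\,\rceil\le k\le n$. By monotonicity, $\lambda_n=O(1/n)$. Choose $n_1\ge2$ so large that, for $n\ge n_1$, Lemma 4 applies to all $z(t)$, $\sigma\lambda_n\le1$, and $c_0/(2\lambda_n)\ge\sqrt n$.

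Let $n_{j+1}$ be the least integer with $n_{j+1}\ge n_j^2$ and $\sum_{n\in I_j}\lambda_n\ge3/\sigma$. By (9), these sums are bounded in $j$. Put
$$z_j=z(n_{j+1}^4),\qquad v_j=v(\sqrt{n_j}),\qquad\delta_j=v_{j+5}-v_j+1/n_j.$$
Then $\sum\delta_j<\infty$. Since $n_{j+1}^4\le\sqrt{n_{j+4}}$, the definition of $z_j$ and (11) give
$$f(z_j)\le v_j+\delta_j,\qquad\|z_{j+1}-z_j\|^2\le K\delta_j,\qquad\rho(z_j)\le Kn_{j+1}^{-2}.$$

For $n\in I_j$ and every $x$, we have $2\lambda_nf(x)+c_0\rho(x)^2\ge2\lambda_nv_j$. Thus (7) and (10) give the recursion in (8) with
$$V_n^j=\|x_n-z_j\|^2,\qquad\xi_n=2\lambda_n\delta_j+K(\lambda_n^2+n_{j+1}^{-2})(1+V_n^j).$$
The expectations $\mathbb EV_n^j$ are uniformly bounded by Theorem 6. Hence $\sum_{n\in I_j}\mathbb E\xi_n\le K\delta_j$, and Lemma 5 applies. □

We now show that (9) cannot be weakened. The construction has three phases. The anchor first builds up a small component in a direction that the mappings hardly move. Varying the parameters then carries this component to a direction that they move appreciably. There a run of over-relaxations amplifies it. Carrying a vector through orthogonal directions with little loss is in the spirit of the divergent products of projections of Kopecká and Paszkiewicz [13].

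Fix $q\in(0,1/4]$ and put $b=1+q$. Let $\ell$ be a large absolute integer, and set $\omega_j=\pi/(\ell2^{j+1})$. For even $d\ge2$, a *chain of depth $d$* is the space $\mathbb R^{d+1}$, with orthonormal basis $e_0,\dots,e_d$, equipped with the following operators.

For $\iota\in\{0,1\}$ define a skew-symmetric operator $\Omega_\iota$ by
$$\Omega_\iota e_j=\omega_je_{j-1},\qquad\Omega_\iota e_{j-1}=-\omega_je_j\qquad(1\le j\le d,\ j\equiv\iota \bmod 2),$$
and $\Omega_0e_0=\Omega_1e_d=0$. Put
$$\Gamma_1=4\Omega_0-2\Omega_1,\qquad\Gamma_2=4\Omega_1-4\Omega_0,\qquad T_i=\exp\Gamma_i.$$
The operators $T_1$ and $T_2$ are orthogonal. Write
$$M(s,t)=((1-t)I+tT_2)((1-s)I+sT_1),$$
$$M_0=M(\tfrac12,\tfrac14),\qquad M_1=M(\tfrac12,\tfrac12),\qquad M_*=M(b,b).$$
Let $P$ be the product obtained by applying $M_{j\bmod2}$ exactly $\ell2^j$ times, successively for $j=d,d-1,\dots,1$. It has between $\ell2^d$ and $\ell2^{d+1}$ factors.

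**Lemma 8** *If $\ell$ is large enough, there is an integer $m$, depending only on $q$, such that every chain has the following properties.*

(a) $\|M_1\|<1$ *and* $\|M_1e_d-e_d\|\le4^{-d}$.

(b) $\|Pe_d-e_0\|\le1/8$.

(c) *If $\|x-e_0\|\le1/2$, then $\rho(x)\ge\omega_1/12$ and $\|M_*^{km}x\|\ge2^{k-1}$ for all $k\ge1$.*

**Proof:** In this proof $K$ is absolute and independent of $\ell$. For $s,t\in[0,2]$, put $\Delta=M(s,t)-I-s\Gamma_1-t\Gamma_2$. Skew-symmetry gives
$$\|(T_i-I)x\|\le\|\Gamma_ix\|,\qquad\|(T_i-I-\Gamma_i)x\|\le\tfrac12\|\Gamma_i^2x\|.$$
Expanding the product, we get
$$\|\Delta x\|\le K(\|\Gamma_1^2x\|+\|\Gamma_2^2x\|+\|\Gamma_2\Gamma_1x\|).$$
The matrices $\Gamma_i$ are tridiagonal, and consecutive $\omega_j$ have ratio $2$. Therefore
$$\|\Delta\|\le K\omega_1^2,\qquad\|\Delta x\|\le K\omega_j^2\|x\|\quad\text{for }x\in\operatorname{span}(e_{j-1},e_j).\tag{12}$$
For $M_0$, $M_1$ and $M_*$, the linear term $s\Gamma_1+t\Gamma_2$ equals $\Omega_0$, $\Omega_1$ and $2b\Omega_1$, respectively.

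(a) The second assertion follows from (12) and $\Omega_1e_d=0$. By (3), the equality $\|M_1x\|=\|x\|$ forces $T_1x=T_2x=x$. As $\|\Gamma_i\|<2\pi$, this gives $x\in\ker\Omega_0\cap\ker\Omega_1=\{0\}$. The dimension is finite, so $\|M_1\|<1$.

(b) Let $\iota\equiv j \bmod 2$. On $\operatorname{span}(e_{j-1},e_j)$, the operator $\exp\Omega_\iota$ is a rotation through $\omega_j$, and it differs from $M_\iota$ by at most $K\omega_j^2$. Since $\|M_\iota\|\le1$ and $\ell2^j\omega_j=\pi/2$, telescoping gives
$$\|M_\iota^{\ell2^j}e_j-e_{j-1}\|\le K\omega_j.$$
These errors sum to at most $1/8$ when $\ell$ is large.

(c) Put $Z=M_*-I$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}(e_0,e_1)$. The operator $\Omega_1$ commutes with $\Pi$. It multiplies norms by $\omega_1$ on the range of $\Pi$, and it has norm at most $\omega_1/4$ on the kernel. By (12), for large $\ell$, the inequality $\|(I-\Pi)y\|\le\|\Pi y\|$ implies
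$$\|(I-\Pi)Zy\|\le\omega_1\|\Pi y\|\le\|\Pi Zy\|.$$
The given $x$ satisfies $\|(I-\Pi)x\|\le1/2\le\|\Pi x\|$. By induction, $\|Z^kx\|\ge\omega_1^k/2$. Since $\|Zx\|\le(2b+2b^2)\rho(x)\le6\rho(x)$, the residual bound follows.

If $y'=(1-b)y+bT_iy$, then (3) gives $\|y'\|^2=\|y\|^2+(q/b)\|y'-y\|^2$. Applying this twice, we get
$$\|M_*y\|^2\ge\|y\|^2+\frac q{2b}\|Zy\|^2\qquad\text{for all }y.$$
In particular, $\|ZM_*^jy\|=\|M_*^jZy\|\ge\|Zy\|$. Consequently $\|M_*^my\|^2\ge\frac{mq}{2b}\|Zy\|^2$.

Choose $m\ge8b/(q\omega_1^2)$. Then $\|M_*^my\|\ge(2/\omega_1)\|Zy\|$ for all $y$. As $Z$ and $M_*$ commute,
$$\|M_*^{km}x\|\ge(2/\omega_1)^k\|Z^kx\|\ge2^{k-1}.\qquad\square$$

Next we add the anchor. A *block* is an orthogonal sum of finitely many chains and a space, possibly zero, on which $T_1=T_2=I$. On a block we take $g=0$, $\mu=1$ and $Fx=Bx-u$, where $B$ is linear and
$$\|u\|\le1,\qquad\|B\|^2\le\sigma\le1,\qquad\langle Bx,x\rangle\ge\sigma\|x\|^2.\tag{13}$$
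These data satisfy the restrictions on $\mu$ and $\gamma$ in Theorem 1. The iteration becomes
$$x_{n+1}=(I-\lambda_nB)W_nx_n+\lambda_nu,\qquad\text{with }\ \|I-\lambda_nB\|^2\le1-\sigma\lambda_n.$$

Given $R\ge1$ and $\varepsilon\in(0,1]$, let $k$ and $r$ be the least integers with
$$2^{k-1}\varepsilon\ge R+1,\qquad(R+1)e^{-\sigma r\varepsilon/128}\le\varepsilon/12.$$
A *cell* is an interval of integers on which the sum of the $\lambda_n$ lies in $[\varepsilon/64,\varepsilon/32]$. A *round of depth $d$* consists of $r+1$ consecutive cells such that:

- the first $r$ cells have total length at most $\varepsilon4^d/12$;
- the last cell has length at least $\ell2^{d+2}$;
- $Rkm\le\ell2^d$.

At the start of the last cell we use the parameters of the factors of $P$. These are followed by $km$ *random steps*, in which the two parameters independently equal $1+q$ with probability $q$ and $1/2$ otherwise. At all other times, inside or outside rounds, both parameters equal $1/2$. Condition (iii′) holds with $c=7/64$.

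A round *succeeds* if all its random parameters equal $1+q$. Since $2^k<8R/\varepsilon$, the probability of success is
$$p=q^{2km}\ge\Big(\frac{\varepsilon}{8R}\Big)^{\alpha},\qquad\alpha=2m\log_2(1/q).\tag{14}$$
This probability does not depend on the depth.

**Lemma 9** *In a block, let $E$ be a chain of depth $d$, with orthogonal projection $P_E$. Let $Y$ be a sum of other chains, possibly zero. Suppose that $z$ satisfies*
$$\|z\|\le1,\qquad\|M_1z-z\|\le4^{-d},\qquad u-Bz\in Y,\qquad P_Ez=\varepsilon e_d.$$
*There is $\bar\lambda>0$, depending only on $q,\sigma,R,\varepsilon$ and the depths of the chains in $Y$, with the following property. Consider a round of depth $d$ on which $\lambda_n\le\bar\lambda$ and which starts from a point of norm at most $R$. Then $\rho(x_n)\ge\omega_1\varepsilon/12$ just before the random steps. If the round succeeds, then $\|x_n\|\ge R$ just after them.*

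**Proof:** Put $w=u-Bz$, so that $\|w\|\le2$. During the first $r$ cells,
$$x_{n+1}-z=(I-\lambda_nB)M_1(x_n-z)+(I-\lambda_nB)(M_1z-z)+\lambda_nw.$$
By linearity, $x_n-z$ is the sum of three contributions. At the end of these cells, the initial value contributes at most $(R+1)e^{-\sigma r\varepsilon/128}\le\varepsilon/12$. The terms containing $M_1z-z$ contribute at most $\varepsilon/12$, by the bound on the length.

The third contribution $h_n$ starts at zero and satisfies $h_{n+1}=(I-\lambda_nB)M_1h_n+\lambda_nw$. In particular, $\|h_n\|\le4/\sigma$. Let $\theta<1$ be the norm of $M_1$ on $Y$. Since $w\in Y$, for $\lambda_n\le1/2$ we have
$$\begin{aligned}\|h_{n+1}\|^2&\le(1-\sigma\lambda_n)\big(\|h_n\|^2-(1-\theta^2)\|P_Yh_n\|^2\big)+4\lambda_n\|P_Yh_n\|+K\lambda_n^2\\&\le(1-\sigma\lambda_n)\|h_n\|^2+K'\lambda_n^2,\end{aligned}$$
where $K'$ depends only on $\sigma$ and $\theta$. Hence $\|h_n\|^2\le K'\bar\lambda/\sigma\le(\varepsilon/12)^2$ for small $\bar\lambda$. The last cell therefore starts within $\varepsilon/4$ of $z$.

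While the factors of $P$ are applied, $\|x_n\|\le3$ and $\|x_{n+1}-W_nx_n\|\le4\lambda_n$. These errors sum to at most $\varepsilon/8$. By Lemma 8(b), the resulting point $y$ satisfies
$$\|P_Ey-\varepsilon e_0\|\le\varepsilon/4+\varepsilon/8+\varepsilon/8=\varepsilon/2.$$
Lemma 8(c) gives the residual bound, and also $\|M_*^{km}y\|\ge R+1$.

We have $\|y\|\le3$ and $\|M_*\|\le3$. In a successful round, the iterate after the random steps thus differs from $M_*^{km}y$ by at most $\bar\lambda$ times a constant depending only on $km$. For small $\bar\lambda$ this difference is at most $1$. □

Call independent parameters *$q$-sparse* if, for all $n$ outside a set of density zero, they are deterministic with values in $\{1/4,1/2\}$, and for $n$ in that set they have the two-point law above.

**Theorem 10** *Let $(\lambda_n)$ be nonincreasing and violate (9), and let $0<q\le1/4$. There are two orthogonal operators on $\ell^2$, an anchor $u$ and $q$-sparse parameters for which Halpern's iteration*
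$$x_0=0,\qquad x_{n+1}=\lambda_nu+(1-\lambda_n)T_{n,2}T_{n,1}x_n$$
*is almost surely unbounded. If the random parameters are replaced by $1/2$, then $\sum_n\rho(x_n)^s=\infty$ for every $s>0$.*

**Proof:** We construct stages $\nu=1,2,\dots$ on successive time intervals. At stage $\nu$, take $\sigma=1$, $R=\nu$ and $\varepsilon=2^{-\nu}$. Choose an integer $J\ge2^{\nu^2}$ with $(1-p)^J\le2^{-\nu}$.

Start after the preceding stage, and so late that $\lambda_n\le\min(\bar\lambda,\varepsilon/64)$, where $\bar\lambda$ corresponds to $Y=\{0\}$. Divide the remaining times into successive shortest intervals with sum at least $\varepsilon/64$. These are cells. Their lengths $D_j$ are nondecreasing and tend to infinity.

Put $h=J(r+1)$. We claim that $D_{j+h}\le D_j^{3/2}$ for infinitely many $j$. Suppose instead that $D_{j+h}>D_j^{3/2}$ for all large $j$. Then $D_j\ge j$ eventually, so the right endpoint of the $j$th cell is eventually at most $D_j^3$. For $n$ in that cell,
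$$n^2\le D_j^6<D_{j+5h}.$$
Thus $[n,n^2]$ meets at most $5h+1$ cells. This implies (9), a contradiction.

There are therefore $h$ consecutive cells with lengths in $[D,D^{3/2}]$, where $D$ is as large as we wish. Choose even $d$ with $D/4<\ell2^{d+2}\le D$. Then $4^d>D^2/(256\ell^2)$. For large $D$, these cells form $J$ rounds of the same depth $d$.

The block of stage $\nu$ is one chain of depth $d$, with $B=I$ and $u_\nu=z=\varepsilon e_d$. By Lemma 8(a), it satisfies the assumptions of Lemma 9. Let $H$ be the orthogonal sum of all the blocks, and let $u=\sum u_\nu$. The iteration acts separately on each block.

If $\sup_n\|x_n\|<\nu$, then Lemma 9 shows that all $J$ rounds of stage $\nu$ fail. Their outcomes are independent, so
$$\mathbb P\big(\sup_n\|x_n\|<\nu\big)\le(1-p)^J\le2^{-\nu}.$$
Hence the iterates are almost surely unbounded. In each round of stage $\nu$, the random steps are preceded by at least $\nu$ times as many deterministic steps. The random times therefore have density zero.

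In the deterministic version, $\|x_n\|\le\|u\|\le1$ for all $n$. By Lemma 9, stage $\nu$ contributes at least $2^{\nu^2}(\omega_12^{-\nu}/12)^s$ to $\sum\rho(x_n)^s$. This tends to infinity with $\nu$. □

Theorems 7 and 10 together give the first criterion.

**Theorem 11** *For a nonincreasing sequence $(\lambda_n)\subset(0,1)$ satisfying* (i) *and* (ii)*, the following are equivalent.*

(a) *For every potential problem and all parameters satisfying* (iii′)*, $x_n\to x^*$ almost surely.*

(b) *For every potential problem and all deterministic parameters satisfying* (iii)*, $\sum_n\rho(x_n)^2<\infty$.*

(c) $\sup_n\sum_{k=n}^{n^2}\lambda_k<\infty$.

## 4 Extensions

We first identify how much of the restriction (9) is caused by the freedom to vary the parameters. Call them *stationary* if, for each $i$, the law of $\beta_{n,i}$ does not depend on $n$. In this case the reference points can be taken on a regularization path, a classical device (see Bruck [14]).

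**Theorem 12** *Let $(\lambda_n)\subset(0,1)$ be nonincreasing and satisfy* (i) *and* (ii)*. Then $x_n\to x^*$ almost surely for every potential problem and all stationary parameters satisfying* (iii′) *if and only if $\sup_nn\lambda_n<\infty$.*

**Proof:** *Sufficiency.* The mapping $Ax=\mathbb EQ_nx$ does not depend on $n$. It is Lipschitzian and vanishes on $C$. Expanding (4) gives
$$2\langle Ax-Ay,x-y\rangle\ge\|Q_nx-Q_ny\|_2^2+c\|a(x)-a(y)\|_2^2.\tag{15}$$
For $t>0$, let $w(t)$ be the zero of the Lipschitzian strongly monotone operator $A+tG$, and put $\varphi(t)=f(w(t))$. By (15) and (10),
$$c\|a(w(t))\|_2^2\le2t\big(f(x^*)-\varphi(t)\big).$$
Thus $\varphi\le f(x^*)$, the path is bounded, and $\|a(w(t))\|_2\to0$ as $t\to0$. For $s<t$, the same two inequalities give
$$c\|a(w(t))-a(w(s))\|_2^2+\sigma t\|w(t)-w(s)\|^2\le2(t-s)\big(\varphi(s)-\varphi(t)\big).\tag{16}$$
In particular, $\varphi$ is nonincreasing, and the numbers $\Delta_k=\varphi(2^{-k-1})-\varphi(2^{-k})$ are summable. Telescoping in (16) yields
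$$2^{k/2}\|a(w(2^{-k}))\|_2\le K\sum_{l\ge k}2^{-(l-k)/2}\sqrt{\Delta_l}.$$
By Young's convolution inequality and (5),
$$\sum_{k\ge0}2^k\rho(w(2^{-k}))^2<\infty.\tag{17}$$

For $w=w(t)$, write $\|W_nx-w\|_2^2=\|x-w\|^2-2\langle Ax,x-w\rangle+\|Q_nx\|_2^2$. By (15) and (5), this is at most
$$\|x-w\|^2+2t\langle Gw,x-w\rangle-4c_0\rho(x)^2+K\rho(x)\rho(w).$$
Convexity of $f$, Young's inequality, (6) and (10) now give, for large $n$,
$$\begin{aligned}\|\Phi_nx-w\|_2^2\le{}&(1-\sigma\lambda_n)\|x-w\|^2+2(t-\lambda_n)\big(f(x)-\varphi(t)\big)-c_0\rho(x)^2\\&+K\rho(w)^2+K\lambda_n^2(1+\|x-w\|^2).\end{aligned}\tag{18}$$

Starting from a large $n_1$, take successive shortest intervals $I_j$ with $\sum_{I_j}\lambda_n\ge3/\sigma$. Let $t_j$ be the power of $2$ in $[2\lambda_{n_j},4\lambda_{n_j})$, and put $s_j=t_{j+1}/4$. If $t_j=t_{j'}$ with $j<j'$, then
$$3(j'-j)/\sigma\le n_{j'}\lambda_{n_j}\le2n_{j'}\lambda_{n_{j'}}\le K.$$
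Each value therefore occurs a bounded number of times in $(t_j)$. Hence $s_j\ge t_{j+h}$ for some fixed $h$. By telescoping and (17), the numbers
$$\delta_j=\varphi(s_j)-\varphi(t_j)+\frac{\rho(w(s_j))^2}{s_j}+\frac{\rho(w(t_j))^2}{t_j}+\sum_{n\in I_j}\lambda_n^2$$
are summable.

For $n_j\le n\le n_{j+1}$, put
$$\theta_n=\frac{\lambda_n-s_j}{t_j-\lambda_n},\qquad V_n^j=\|x_n-w(s_j)\|^2+\theta_n\|x_n-w(t_j)\|^2.$$
On this interval $\theta_n$ is nonincreasing, $0\le\theta_n\le2\lambda_n/t_j\le1$, and $\lambda_n/s_j\ge1$.

Add (18) for $t=s_j$ to $\theta_n$ times (18) for $t=t_j$. The terms containing $f(x)$ cancel, leaving $2(\lambda_n-s_j)(\varphi(s_j)-\varphi(t_j))$. Together with Theorem 6, this gives (8) with $b_j=K\delta_j$. For $z_j=w(s_j)$, inequality (16) gives $\sum\|z_{j+1}-z_j\|^2<\infty$ and $V_n^j\le3\|x_n-z_j\|^2+K\delta_j$. Lemma 5 applies.

*Necessity.* Suppose that $\sup n\lambda_n=\infty$. Choose integers $n_j$, $j\ge1$, with
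$$\sum_j\frac{j\,32^j}{n_j\lambda_{n_j}}\le\frac1{10}.$$
Put $\tau_j=(2^{-j}\lambda_{n_j})^{1/2}$, $B_j=4^j/\tau_j$ and $p_j=j/n_j$. Then $\sum p_jB_j^2\le1/10$.

Let $\beta_{n,1}=1/2$. Give the law of $\beta_{n,2}$ mass $p_j$ at $B_j$, and put the remaining mass at the point of $(0,1/2)$ that makes its mean $1/2$. Its second moment is at most $1/4+1/10$, so (iii′) holds.

Regard complex $\ell^2$ as a real Hilbert space. Let $T_1$ multiply the $j$th coordinate by $e^{i\tau_j}$, and let $T_2=T_1^{-1}$. Run Halpern's iteration with $x_0=u=(2^{-j})_{j\ge1}$. For fixed $j$, the rescaled coordinate $X_n=2^jx_n(j)$ satisfies
$$X_0=1,\qquad X_{n+1}=\lambda_n+(1-\lambda_n)\zeta_nX_n,$$
$$\zeta_n=\tfrac12(1+e^{i\tau_j})(1-\beta_{n,2}+\beta_{n,2}e^{-i\tau_j}).$$
Here $\mathbb E|\zeta_n|^2\le1$ and $\mathbb E\zeta_n=\cos^2(\tau_j/2)$. Hence $\mathbb E|X_n|^2\le1$, and the real numbers $h_n=1-\mathbb EX_n$ satisfy $h_{n+1}\le(1-\lambda_n)h_n+\tau_j^2/4$.

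For $n\le n_j$, monotonicity of $(\lambda_n)$ gives $h_n\le2^{-j-2}$, and so $\mathbb E|X_n-1|^2\le2^{-j-1}$. Call $n<n_j$ good if $|X_n|\ge1/2$. By two applications of Markov's inequality, at least $n_j/2$ times are good with probability at least $1-2^{2-j}$.

Whether $n$ is good is determined before $\beta_{n,2}$ is drawn. The probability that there are this many good times, none with $\beta_{n,2}=B_j$, is therefore at most $(1-p_j)^{n_j/2}\le e^{-j/2}$. When $\beta_{n,2}=B_j$, we have $|\zeta_n|\ge B_j\sin\tau_j-1\ge4^j/2-1$. Thus, with probability tending to $1$ as $j\to\infty$,
$$\sup_n\|x_n\|\ge2^{-j}\Big(\tfrac12(1-\lambda_0)(4^j/2-1)-1\Big).$$
The iterates are almost surely unbounded. □

Secondly, we show that the potential in Theorem 7 cannot be dispensed with. For a nonsymmetric operator, the solutions of (1) on nested subspaces need not satisfy a Pythagorean inequality. Feischl [15] relates this phenomenon to the growth of triangular factors. We use an explicit instance, based on the classical factorization of a Fisher–Hartwig symbol (see [16]).

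**Lemma 13** *Let $0<\delta<1/2$, let $\sigma=\cos^2\pi\delta$, and let $f_0,f_1,\dots$ be the standard basis of real $\ell^2$. There are $K_\delta\ge1$ and a linear operator $B$ satisfying the conditions in (13) such that, for every $J\ge1$, there are vectors $z_0,\dots,z_{J-1}$ with*
$$\|z_j\|\le K_\delta J^{1/2-\delta},\qquad z_j-f_j\in\overline{\operatorname{span}}\{f_l:l>j\},\qquad B(z_0-z_j)\in\operatorname{span}\{f_l:l<j\}.$$

**Proof:** Identify $\ell^2$ with the functions in the Hardy space $H^2$ that have real coefficients, so that $f_j=\zeta^j$. Let $P_+$ be the orthogonal projection from $L^2$ of the circle onto $H^2$. Put
$$\psi(\zeta)=(1-\bar\zeta)^\delta(1-\zeta)^{-\delta},\qquad Bh=\sqrt\sigma\,P_+(\psi h).$$
The function $\psi$ has real Fourier coefficients and modulus $1$, and $\operatorname{Re}\psi\ge\cos\pi\delta$. This gives the conditions on $B$.

Take $z_j=(1-\zeta)^\delta(\zeta^j+\dots+\zeta^{J-1})$. Its lowest-order term is $\zeta^j$. Also,
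$$B(z_0-z_j)=\sqrt\sigma\,P_+\big[(1-\bar\zeta)^\delta(1+\dots+\zeta^{j-1})\big]$$
is a polynomial of degree less than $j$. Finally,
$$\|z_j\|^2\le\frac1\pi\int_0^\pi t^{2\delta}\min(J,\pi/t)^2\,dt\le K_\delta^2J^{1-2\delta}.\qquad\square$$

**Theorem 14** *Let $(\lambda_n)\subset(0,1)$ be any sequence satisfying* (i) *and* (ii)*, and let $0<q\le1/4$. There are two orthogonal operators on $\ell^2$, a Lipschitzian strongly monotone affine operator $F$, and $q$-sparse parameters for which (2), with $g=0$ and $\mu=1<2\eta/\kappa^2$, is almost surely unbounded.*

**Proof:** With $\alpha$ from (14), choose $\delta\in(0,1/2)$ so that $\alpha(1/2-\delta)<1$. At stage $\nu$, put
$$R=\nu,\qquad\varepsilon=2^{-\nu}K_\delta^{-1}J^{\delta-1/2}.$$
By (14), $Jp\to\infty$ as $J\to\infty$. Fix $J$ with $(1-p)^J\le2^{-\nu}$.

To form the block, take the space of Lemma 13. For each $j<J$, adjoin $d_j$ new orthonormal vectors, so that $f_j$ becomes the last vector of a chain $E_j$ of depth $d_j$. The depths $d_0\le\dots\le d_{J-1}$ are chosen below. Extend $B$ by $\sqrt\sigma\,I$ on the new vectors. Let $T_1$ and $T_2$ fix $f_j$ for $j\ge J$. Put $u_\nu=\varepsilon Bz_0$, so that $\|u_\nu\|\le2^{-\nu}$.

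For round $j$, use
$$z=\varepsilon z_j,\qquad E=E_j,\qquad Y=E_0\oplus\dots\oplus E_{j-1}.$$
Lemma 13 gives $\|z\|\le1$, $u_\nu-Bz\in Y$ and $P_Ez=\varepsilon f_j$. Lemma 8(a) and the orthogonality of the chains give $\|M_1z-z\|\le4^{-d_j}$ for any nondecreasing choice of depths. The number $\bar\lambda$ in Lemma 9 depends on the depths only through $d_0,\dots,d_{j-1}$. We can therefore choose the rounds and depths inductively.

Start after all earlier rounds, and so late that $\lambda_n\le\min(\bar\lambda,\varepsilon/64)$ from then on. Divide the remaining times into cells. Their lengths tend to infinity, so there are arbitrarily late and long cells that are at least as long as all their predecessors.

Take such a cell, of length $D$, together with its $r$ immediate predecessors. Choose even $d_j$ with $D/4<\ell2^{d_j+2}\le D$. The predecessors have total length at most $rD$, whereas $4^{d_j}>D^2/(256\ell^2)$. For large $D$, we obtain a round of depth $d_j$, and $d_j$ is at least as large as the earlier depths.

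Take the orthogonal sum of the blocks. The constant $\sigma$ is the same in every block, so $Fx=Bx-\sum u_\nu$ has the stated properties. As in Theorem 10, the parameters are $q$-sparse and $\mathbb P(\sup_n\|x_n\|<\nu)\le2^{-\nu}$ for every $\nu$. □

Thirdly, the reduction in [4, Section 4] carries these results over to strict pseudo-contractions. By (3), a mapping $S_i$ is a $\gamma_i$-strict pseudo-contraction, $0\le\gamma_i<1$, exactly when $T_i=\gamma_iI+(1-\gamma_i)S_i$ is nonexpansive. The two mappings have the same fixed points. The factor $(1-b_{n,i})I+b_{n,i}S_i$ equals $T_{n,i}$ with $\beta_{n,i}=b_{n,i}/(1-\gamma_i)$. Theorem 6 and all three criteria for almost sure convergence therefore hold for independent square-integrable parameters with
$$\inf_{n,i}\mathbb E\,b_{n,i}(1-\gamma_i-b_{n,i})>0.$$
Adding identity mappings extends the counterexamples to every $N\ge2$.

The necessity statements have limits. They use at least two mappings and an infinite-dimensional space, and the one in Theorem 12 uses an unbounded law. We have not determined the thresholds for a single mapping, for a fixed finite dimension, or for bounded stationary parameters.
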